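\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sparse Fourier Transforms on Algebraic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

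\begin{abstract}
We study signals with $k$ arbitrary frequencies in $\R^n$ that can be observed only on a curved set $X$, such as a sphere. We prove that on every compact semialgebraic set of pure dimension, singular or not, every such signal satisfies
\[
\sup_{x\in X}|f(x)|^2\le k^{O(1)}\cdot \E_{x\sim X}\big[|f(x)|^2\big].
\]
The exponent depends only on $X$, and nothing is assumed about the size or spacing of the frequencies. Earlier bounds of this kind rely on translating the signal inside its domain. As a consequence, $k$ isotropic antennas have directivity at most $k^{O(1)}$ however they are placed in space. We also give a sparse Fourier transform on every such $X$, which tolerates adversarial noise, needs no frequency gap, and runs in time polynomial in $k$ and the logarithm of the bandlimit. Finally, we show that the exponent must grow with the degree of $X$, and that no bound in terms of $k$ holds for all analytic curves.
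\end{abstract}

\section{Introduction}

We consider the problem of learning a $k$-Fourier-sparse signal, that is, a member of
\[
\FF_k=\Big\{f(x)=\sum_{j=1}^k v_je^{i\ip{\xi_j}{x}}\ \Big|\ v_j\in\C,\ \xi_j\in\R^n\Big\},
\]
from noisy observations on a compact set $X\subset\R^n$ of dimension $d\ge1$. Let $D$ be the uniform distribution on $X$ (normalized $d$-dimensional Hausdorff measure), and let $\|f\|_D^2=\E_{x\sim D}[|f(x)|^2]$. We write $\FF_{k,F}$ for the signals with all $|\xi_j|\le F$, and assume $k,F\ge2$ throughout.

Chen and Price~\cite{CP} approach such nonlinear families through the condition number and its reweighted version,
\[
K=\sup_{x\in X}\sup_{f\in\FF_k}\frac{|f(x)|^2}{\|f\|_D^2},
\qquad
\kappa=\E_{x\sim D}\Big[\sup_{f\in\FF_k}\frac{|f(x)|^2}{\|f\|_D^2}\Big].
\]
These measure whether a signal can hide its energy in a region that the samples miss. The results of~\cite{CP} for linear families hold on every domain. Their results for $\FF_k$ hold on an interval, where they are the analogues of the Markov and Bernstein inequalities for polynomials.

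That restriction comes from the method. The span of $k$ exponentials is invariant under translation, so one can move a signal along a segment and compare different points. Many domains contain no segment. A single-frequency far-field measurement sees a sphere, and a magnetic resonance scanner may follow a spiral. On such a set, $k$ terms with huge coefficients could conceivably cancel everywhere except on an arbitrarily small patch. We show that this does not happen.

\paragraph{Condition numbers on curved domains.}
Our results hold on \emph{tame domains} (Definition~\ref{def:tame}). By Lemma~\ref{lem:examples}, these include
\begin{enumerate}
\item every compact semialgebraic set of pure dimension $d\ge1$, such as a sphere, a cone, or a region with a cusp;
\item every curve or surface parametrized on a cube by exponential polynomials, such as a helix, a spiral, or a Lissajous curve.
\end{enumerate}

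\begin{theorem}\label{thm:main}
For every tame domain $X$ there is a constant $C$ such that, for all $k\ge 2$ and $f\in\FF_k$,
\[
\sup_{x\in X}|f(x)|^2\le k^{C}\cdot\|f\|_D^2 .
\]
\end{theorem}

On the unit sphere in $\R^3$, the signal $f$ is the radiation pattern of $k$ isotropic antennas placed at $\xi_1,\dots,\xi_k$ and driven by currents $v_1,\dots,v_k$. The ratio $\sup|f|^2/\|f\|_D^2$ is their \emph{directivity}. Uzkov~\cite{Uzkov} showed in 1946 that closely spaced collinear antennas approach directivity $k^2$. We obtain a limit for every geometry.

\begin{corollary}
There is an absolute constant $C$ such that any $k\ge2$ isotropic antennas in $\R^3$, with any positions and currents, have directivity at most $k^C$.
\end{corollary}

\paragraph{Learning without a frequency gap.}
The proof of Theorem~\ref{thm:main} also shows that a sparse signal is a sum of at most $k$ waves whose envelopes have polynomially bounded size and gradient (Lemma~\ref{lem:envelope}). This gives bounds on both samples and time. Hidden constants below depend only on $X$, and $\|\cdot\|_S$ is the empirical norm on a sample $S$.

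\begin{theorem}\label{thm:samples}
Let $X$ be a tame domain, and let $S$ consist of $k^{O(1)}\log F$ independent samples from $D$. With probability $0.99$,
\[
0.9\,\|f\|_D\le\|f\|_S\le1.1\,\|f\|_D\qquad\text{for all }f\in\FF_{2k,F}.
\]
In particular, if $y=f+g$ with $f\in\FF_{k,F}$, then every $\wt f\in\FF_{k,F}$ satisfies $\|\wt f-f\|_D\le1.2\,(\|\wt f-y\|_S+\|g\|_S)$.
\end{theorem}

\begin{theorem}\label{thm:algorithm}
Let $X$ be a tame domain and $\eps\in(0,1)$. There is an algorithm that, given query access to $y=f+g$ on $X$ with $f\in\FF_{k,F}$ and $\|f\|_D,\|g\|_D\le1$, runs in time $(k/\eps)^{O(1)}\log^2F$ and outputs $\wt f$ such that, with probability $0.99$,
\[
\|\wt f-f\|_D\le O(\|g\|_D)+\eps .
\]
\end{theorem}

The noise $g$ is arbitrary. The output is improper: it is a sparse Fourier sum on each of $(k/\eps)^{O(1)}$ cells covering $X$. We count arithmetic operations on real numbers, evaluations of elementary functions, and evaluations of the charts of $X$ and their first derivatives.

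\paragraph{Limits.}
Some hypothesis on $X$ is necessary, and so is a dependence of the exponent on $X$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For every large $r$ there is an algebraic arc of degree $r$ on which $K\ge r^{\Omega(\log k)}$ for $2\le k\le2^{r^{1/3}}$. Learning $\FF_{k,F}$ there takes $r^{\Omega(\log k)}$ queries, even when $\log F=r^{O(1)}$ and $\|g\|_D\le e^{-\sqrt r/4}\|f\|_D$. The constants here are absolute.
\item For every function $\Psi$ there is an entire function, real on $\R$, whose graph over $[0,1]$ has $K\ge\Psi(k)$ for infinitely many $k$.
\end{enumerate}
\end{theorem}

Thus no bound is polynomial jointly in $k$ and the degree. The exponent in our upper bound is large, and we do not determine its best value. The nearly linear bound on $\kappa$ from~\cite{CP} does not carry over, since $\kappa=K\ge k^2$ on the sphere. On a parabola, a nearly linear bound would imply a classical conjecture on the fractional parts of $\alpha j^2$ (Remark~\ref{rem:diophantine}).

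\subsection{Related Work}

\paragraph{Sparse Fourier transform.}
Chen, Kane, Price and Song~\cite{CKPS} gave the first efficient robust algorithm on an interval without a frequency gap. Its sample complexity was improved in~\cite{CP,SSWZ}, and Cai, Chen, Shao and Wang~\cite{CCSW} recently reached nearly linear samples and time. The pointwise inequalities behind this line of work~\cite{CKPS,Erdelyi,CP,Zhang} all use translation invariance, as do the reproducing filters of~\cite{Ostrovskii}. To our knowledge, no bound on $K$ in terms of $k$ alone has been published for the sphere. Splitting a signal into nearly orthogonal clusters, and learning it through a representation of small $\ell_1$ norm, both appear for the interval in~\cite{CKPS,CCSW}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
& Domain & Bound\\ \hline
Chen et al.~\cite{CKPS} & interval & $K=O(k^4\log^3k)$\\ \hline
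Erd\'elyi~\cite{Erdelyi} & interval & $K=O(k^2)$\\ \hline
Chen and Price~\cite{CP} & interval & $\kappa=O(k\log^2k)$\\ \hline
Uzkov~\cite{Uzkov} & sphere & $K\ge k^2$\\ \hline
This work & any tame domain & $K\le k^{O(1)}$\\ \hline
\end{tabular}
\caption{Condition numbers of $k$-Fourier-sparse signals.}
\end{table}

\paragraph{Polynomials and exponential sums.}
For polynomials, Markov inequalities with a polynomial dependence on the degree are known on fat subanalytic sets~\cite{PP} and on algebraic manifolds~\cite{BLMT}. Our result is a counterpart for sparse Fourier sums, which can oscillate arbitrarily fast and do not lie in any fixed finite-dimensional space. We use several classical ideas: bounds on growth from bounds on valence~\cite{RY}, Wronskians of exponential sums~\cite{VP}, and Nazarov's uncertainty principle~\cite{Nazarov}. Our algorithm refines a list of candidates from coarse to fine, in the manner of~\cite{KM}.

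\paragraph{Organization.}
Section~\ref{sec:overview} sketches the proof, and Section~\ref{sec:notation} defines tame domains. Sections~\ref{sec:rough}--\ref{sec:contraction} prove the main estimate on curves. Section~\ref{sec:domains} extends it to higher dimensions and proves Theorem~\ref{thm:main}. The learning results are in Section~\ref{sec:learning} and the lower bounds in Section~\ref{sec:lower}.

\section{Proof Overview}\label{sec:overview}

Along a curve $\phi:[0,1]\to\R^n$, the signal is $f=\sum_jv_je^{ip_j}$ with nonlinear real phases $p_j=\ip{\xi_j}{\phi}$. Normalize its $L^2$ norm to $1$. We want to bound $|f(0)|$.

\paragraph{Tubes.}
The coefficients $v_j$ admit no bound, because nearby terms can cancel. We therefore group terms into \emph{tubes} $e^{ip}h$, where the envelope $h$ is analytic on a disc around $0$. A differential equation for $f$ gives a first grouping in which the envelopes are at most $e^B$, with $B=k^{O(1)}$. The main task is to replace $e^B$ by $k^{O(1)}$.

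\paragraph{Isolating a tube.}
Consider a tube of size $e^m$ that has few other large tubes near it at every scale. Then the other tubes cannot cancel it on much of $[0,1]$. Since $f$ is small, the tube must be much smaller than $e^m$ on most of $[0,1]$. By analyticity it is about $e^{m/3}$ at most on a disc smaller by a constant factor.

To prove this, we filter out the other tubes, starting with the farthest. A filter fails where the instantaneous frequencies of two tubes cross, and this leaves holes. At the next stage the remaining signal occupies few frequency bands, so an uncertainty principle fills most of those holes.

\paragraph{Shrinking the disc.}
A crowded tube cannot be improved at once. However, shrinking the disc brings phases closer together, and a neighborhood can gain a constant fraction of new terms only $O(\log k)$ times. We give each tube a budget for its size, based on the number of terms around it. The budget is designed so that it falls only when the tube can be isolated. After $O(\log k)$ steps every budget is constant. Each step loses a constant factor, so the total loss is polynomial.

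\section{Notation}\label{sec:notation}

Let $\DD_\rho=\{z\in\C:|z|\le\rho\}$. We write $|E|$ for Lebesgue measure, $\|u\|_E$ for the norm of $L^2(E)$, and $\|u\|_2$ for that of $L^2([0,1]^d)$. The Fourier transform $\wh u$ is unitary. Constants $C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on the domain.

A \emph{differential polynomial of weight $w$} in a map $\phi$ is a complex polynomial in the partial derivatives, of order at least one, of the coordinates of $\phi$, such that the orders in each monomial sum to at most $w$. A holomorphic function has \emph{valence} at most $N$ if it is constant or takes each value at most $N$ times, counted with multiplicity.

\begin{definition}\label{def:tame}
Let $r\ge 1$ be an integer. A map $\phi:[0,1]^d\to\R^n$ is \emph{$r$-tame} if it extends holomorphically to a neighborhood of the points $x+z\theta$ with $x\in[0,1]^d$, $\theta\in[-1,1]^d$ and $|z|<16$, and if for every differential polynomial $u$ of weight $w\ge1$, each function $z\mapsto u(x+z\theta)$ has valence at most $rw^r$ on $|z|<16$.

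A \emph{tame domain} is a finite union of images of tame maps on $[0,1]^d$ whose Jacobians are not identically zero. We call these maps its \emph{charts}.
\end{definition}

Restricting an $r$-tame map to a subcube or to an oriented segment, and rescaling, gives an $r$-tame map. A \emph{phase} is a function $p=\ip{\xi}{\phi}$ with $\xi\in\R^n$, and a \emph{$k$-sum} is a function $\sum_{j=1}^kv_je^{ip_j}$.

When $d=1$ we call $\phi$ an \emph{arc} and set $\|p\|_*=\max_{\DD_2}|p'|$. A \emph{tube} is a function $e^{ip}h$, with a specified phase $p$ and with $h$ holomorphic near $\DD_2$. Its \emph{amplitude} is $\max_{\DD_2}|h|$. All constants in Sections~\ref{sec:rough}--\ref{sec:contraction} depend only on $r$.

We use tameness through the following standard fact.

\begin{lemma}\label{lem:valence}
Let $u\not\equiv0$ have valence at most $N\ge1$ on $|z|<16$. There is a set $Z$ of at most $N$ points such that, for $z\in\DD_4$ and an absolute constant $C$,
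\[
\Big|\frac{u'(z)}{u(z)}\Big|\le CN+\frac N{\dist(z,Z)},
\qquad
|u(z)|\ge\Big(\frac{\min(1,\dist(z,Z))}C\Big)^N\max_{\DD_4}|u|.
\]
\end{lemma}

\begin{proof}
Assume $u$ is not constant and $\max_{\DD_1}|u|=|u(z_0)|=1$ with $z_0\in\DD_1$. By Jensen's formula, the mean of $\log|u-e^{i\theta}|$ on $|z|=12$ exceeds its mean on $|z|=1$ by at most $N\log12$. Averaging over $\theta$ shows that the mean of $\log^+|u|$ on $|z|=12$ is at most $N\log12$. Hence $|u|\le e^{CN}$ on $\DD_7$.

Let $Z$ be the zeros of $u$ in $\DD_6$, and let $P$ be the monic polynomial with these zeros and multiplicities. Write $u=Pe^H$ on $|z|<6$. As $|P|\ge1$ on $|z|=7$, we have $\re H\le CN$. Also $\re H(z_0)\ge-N\log7$. Harnack's inequality gives $|H'|\lesssim N$ on $\DD_4$, and both bounds follow.
\end{proof}

Put $\beta=1/r$. For a nonconstant phase on an $r$-tame arc, the lemma gives
\begin{equation}\label{eq:sublevel}
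\big|\{x\in[0,1]:|p'(x)|\le s\|p\|_*\}\big|\lesssim s^\beta .
\end{equation}
More generally, let $u\not\equiv0$ be a differential polynomial of weight $w=O(1)$. Applying the lemma along rays from a point where $|u|$ is largest gives
\begin{equation}\label{eq:sublevel2}
\big|\{x\in[0,1]^d:|u(x)|\le s\max_{[0,1]^d}|u|\}\big|\lesssim s^{1/(rw^r)}.
\end{equation}

\section{A Decomposition with Exponential Bounds}\label{sec:rough}

In this section we remove the dependence on the frequencies, at an exponential cost in $k$.

\begin{lemma}\label{lem:rough}
Every $k$-sum $f=\sum_jv_je^{ip_j}$ on an $r$-tame arc is a sum of tubes $\sum_je^{ip_j}h_j$ with amplitudes at most $e^B\|f\|_2$, where $B=k^{O(1)}$.
\end{lemma}

\begin{proof}
We may assume that the $e^{ip_j}$ are linearly independent, so that no difference $p_j'-p_l'$ with $j\ne l$ vanishes identically. These differences have at most $rk^2$ zeros in total. After renumbering, $p_1'<\dots<p_k'$ on an open interval $I\subset[0,1]$ of length at least $1/(rk^2+1)$. For $a\le b$, write the Wronskian of $e^{ip_a},\dots,e^{ip_b}$ as $e^{i(p_a+\dots+p_b)}W_{a,b}$. Then $W_{a,b}$ is a nonzero differential polynomial of weight $k^2$. Set $W_{a,a-1}=1$.

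\emph{A regular window.} Apply Lemma~\ref{lem:valence} to all the $p_j'-p_l'$ and $W_{a,b}$. This produces $k^{O(1)}$ exceptional points. Choose $x_0$ in the middle third of $I$, and $\rho\in[2,3]$, so that the line $\re z=x_0$ and the circle $|z|=\rho$ have distance at least $k^{-O(1)}$ from those points. Put $\lambda_j=p_j'(x_0)$.

For a large enough $Q=k^{O(1)}$, put $\eta=1/(100Q)$. Let $\Gamma$ be the union of the disc $U=\{|z-x_0|\le\eta\}$, the circle $|z|=\rho$, and a vertical segment from $x_0$ to that circle. Then $U\cap\R\subset I$, and the logarithmic derivatives of all $p_j'-p_l'$ and $W_{a,b}$ are at most $Q$ in modulus on $\Gamma$. Moreover, for $j>l$,
\begin{equation}\label{eq:window}
\max_{\DD_4}|p_j'-p_l'|\le Q(\lambda_j-\lambda_l),
\qquad
\re(p_j'-p_l')\ge0.9(\lambda_j-\lambda_l)\ \text{ on }U.
\end{equation}
Let $\ip{\cdot}{\cdot}_\omega$ and $\|\cdot\|_\omega$ be the inner product and norm on $U\cap\R$ with weight $\omega(x_0+\eta t)=\exp(-1/(1-t^2))$.

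\emph{A triangular system.} For a block $A=\{a,\dots,b\}$, let $f_A=\sum_{j\in A}v_je^{ip_j}$ and $\Delta_A=100Q(1+\lambda_b-\lambda_a)$. Define
\[
y_a=e^{-ip_a}f_A,\qquad y_{j+1}=y_j'-c_jy_j,\qquad
c_j=i(p_j'-p_a')+\frac{W_{a,j}'}{W_{a,j}}-\frac{W_{a,j-1}'}{W_{a,j-1}}.
\]
The classical factorization of a differential operator by Wronskians gives $y_{b+1}=0$. So $Y_A=(y_a,\dots,y_b)$ solves the system $y_j'=c_jy_j+y_{j+1}$, with $|c_j|\le\Delta_A$ on $\Gamma$. We claim that
\begin{equation}\label{eq:jet}
|Y_A(x_0)|\le\Delta_A^{O(k^2)}\|f_A\|_\omega .
\end{equation}

Let $s_j$ be the maximum of $|y_j|$ on $[x_0-\eta/2,x_0+\eta/2]$. Suppose $s_{j+2}\le Ts_{j+1}$ for some $T\ge\Delta_A$. Then $|y_{j+1}'|\le2Ts_{j+1}$ there. Integrate $y_{j+1}=y_j'-c_jy_j$ over a subinterval of length $1/(4T)$ containing a point where $|y_{j+1}|=s_{j+1}$. This gives $s_{j+1}/(8T)\le3s_j$, that is, $s_{j+1}\le24Ts_j$. Starting from $s_{b+1}=0$, we obtain $s_{j+1}\le24^k\Delta_As_j$ for all $j$. In particular $|y_a|\ge s_a/2$ on an interval of length $(4\cdot24^k\Delta_A)^{-1}$. This proves~\eqref{eq:jet}.

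\emph{Orthogonality.} On $U\cap\R$ we have $|\re c_j|\le2Q$, and on $U$ we have $\re(ic_j)\le2Q$ by~\eqref{eq:window}. Gr\"onwall's inequality, applied horizontally and then upward, gives $|e^{-ip_a}f_A|\le2|Y_A(x_0)|$ on the upper half of $U$. The same argument for $e^{i(p_a-p_b)}Y_A$ gives $|e^{-ip_b}f_A|\le2|Y_A(x_0)|$ on the lower half.

Let $A'$ be a block starting at $b+1$, and let $G=\lambda_{b+1}-\lambda_b$. On the upper half of $U$,
\[
\big|f_{A'}(z)\overline{f_A(\bar z)}\big|\le4|Y_A(x_0)||Y_{A'}(x_0)|\,e^{-0.9G\im z}.
\]
Move the integral defining $\ip{f_{A'}}{f_A}_\omega$ to the two segments joining $x_0\pm\eta$ to $x_0+i\eta$. On them $|\omega(z)|\le\exp(-\eta/(4\im z))$. With~\eqref{eq:jet}, this yields
\[
|\ip{f_{A'}}{f_A}_\omega|\le(\Delta_A\Delta_{A'})^{O(k^2)}e^{-0.9\sqrt{\eta G}}\,\|f_A\|_\omega\|f_{A'}\|_\omega .
\]
If $G$ is the largest gap between consecutive $\lambda_j$ in $A\cup A'$, then $\Delta_A,\Delta_{A'}\le100Q(1+kG)$. The coefficient on the right is then at most $1/(2k)$ whenever $G\ge G_0$, for some $G_0=k^{O(1)}$.

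Start from the block $\{1,\dots,k\}$, and split each block at its largest gap until all gaps within blocks are below $G_0$. The recursion has depth less than $k$, so the final blocks satisfy $\sum_A\|f_A\|_\omega^2\le2\|f\|_\omega^2\le2\|f\|_2^2$. They also have $\Delta_A=k^{O(1)}$. By~\eqref{eq:jet} and Gr\"onwall's inequality along $\Gamma$, we get $|y_a|\le e^B\|f\|_2$ on the circle $|z|=\rho$, and hence on $\DD_2$. Take $h_a=y_a$ for the first index $a$ of each final block, and $h_j=0$ otherwise.
\end{proof}

\section{Isolating a Group of Tubes}\label{sec:isolation}

We now show that a sparse collection of distant tubes cannot cancel the tubes near the zero phase. Fix $\gamma=\beta/200$.

\begin{lemma}\label{lem:isolation}
The following holds for every sufficiently large $L_0$ and every $m\ge1$. Let $f=\sum_je^{ip_j}h_j$ be a finite sum of tubes on an $r$-tame arc. Suppose that for every $L\ge L_0$, the tubes with $\|p_j\|_*\le Lm$ have total amplitude at most $\exp(mL^\gamma)$, and their phases are covered by at most $L^\gamma$ balls of radius $mL^\gamma$.

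Then there are $\rho\in[L_0m/2,L_0m]$ and $E\subset[0,1]$ with $|E|\le L_0^{-\beta/5}$ such that
\[
\Big\|\sum_{\|p_j\|_*\le\rho}e^{ip_j}h_j\Big\|_{[0,1]\setminus E}\le e^{m/20}\big(\|f\|_2+1\big).
\]
\end{lemma}

We first state the uncertainty principle that we need.

\begin{theorem}[Nazarov~\cite{Nazarov}]
There is an absolute constant $C$ such that, for all $S,\Sigma\subset\R$ of finite measure and all $u\in L^2(\R)$,
\[
\|u\|_\R\le Ce^{C|S||\Sigma|}\big(\|u\|_{\R\setminus S}+\|\wh u\|_{\R\setminus\Sigma}\big).
\]
\end{theorem}

Let $\tau=|S||\Sigma|$. Splitting $\wh u$ into its parts on and off $\Sigma$ and using Cauchy--Schwarz gives $\|u\|_S\le\sqrt\tau\|u\|_\R+\|\wh u\|_{\R\setminus\Sigma}$. Combining this with Nazarov's bound, we get a constant that tends to $1$ as $\tau\to0$:
\begin{equation}\label{eq:uncertainty}
\|u\|_\R\le e^{C(\tau+\sqrt\tau)}\big(\|u\|_{\R\setminus S}+\|\wh u\|_{\R\setminus\Sigma}\big).
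\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
Let $L_{s+1}=L_s^{4/3}$ for $s\ge0$. By the covering hypothesis, $[L_sm/2,L_sm]$ contains an interval of length $mL_s^{1-2\gamma}$ that avoids all the numbers $\|p_j\|_*$. Choose $\rho_s$ in that interval, and let $f_s$ be the sum of the tubes with $\|p_j\|_*\le\rho_s$. We construct sets $E_s$ with $|E_s|\le L_s^{-\beta/5}$ such that $N_s=\|f_s\|_{[0,1]\setminus E_s}$ satisfies
\begin{equation}\label{eq:onelevel}
N_s\le\exp\big(CmL_{s+1}^{-\gamma/2}\big)\big(N_{s+1}+3/L_{s+1}\big).
\end{equation}
We start with $E_s=\emptyset$ at a level so large that $f_s=f$, and work downward. Iterating~\eqref{eq:onelevel} proves the lemma, because $\sum_sL_s^{-\gamma/2}\to0$ as $L_0\to\infty$.

Suppose $E_{s+1}$ is given. Set
\[
L=L_{s+1},\qquad \sigma=Lm,\qquad \ell=L^{-1/2+\gamma},\qquad b=10\sigma\ell,\qquad H=\sigma\ell^2=mL^{2\gamma}.
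\]
For $t\in[\ell,1-\ell]$, let $\chi_t(x)$ be the positive multiple of $e^{-\sigma(x-t)^2}1_{|x-t|\le\ell}$ that has unit $L^2$ norm. The normalizing factor is $O(\sigma^{1/4})$.

\emph{Local spectrum.} Consider a tube $e^{ip}h$ of $f_{s+1}$ with amplitude $a$. Call $[p'(t)-b,p'(t)+b]$ its \emph{band} at $t$. Let $\xi=p'(t)-\zeta$ with $\zeta\ge b$, and let $z=t+u+iv$ with $|u|\le\ell$ and $0\le v\le\ell$. Since $|p''|\le2\sigma$ on $\DD_{3/2}$, we have $|p'(z)-p'(t)|\le3\sigma\ell$. Therefore
\[
\big|e^{-\sigma(z-t)^2}e^{ip(z)-i\xi z}h(z)\big|\le a\,e^{-\sigma u^2-(\zeta-4\sigma\ell)v}\le a\,e^{-\sigma u^2-0.6\zeta v}.
\]
Moving the integral over $[t-\ell,t+\ell]$ to the other three sides of this rectangle bounds it by $8ae^{-H}/\zeta$. The case $\zeta\le-b$ is symmetric. So the Fourier transform of $\chi_te^{ip}h$ has $L^2$ norm $O(ae^{-H})$ outside the band. Summed over all tubes of $f_{s+1}$, these errors are at most $C\exp(mL^\gamma-mL^{2\gamma})\le1/L$.

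\emph{Good windows.} Call $t\in[\ell,1-\ell]$ \emph{good} if
\begin{enumerate}
\item $S=E_{s+1}\cap[t-\ell,t+\ell]$ has measure at most $\ell L^{-4\gamma}$, and
\item the bands of $f_s$ at $t$ are disjoint from those of $f_{s+1}-f_s$.
\end{enumerate}
By Markov's inequality, the first condition fails on a set of measure at most $2L^{4\gamma}|E_{s+1}|$.

For the second, use the cover at scale $L$. For each ordered pair of balls, fix a phase $p$ of $f_s$ in the first and a phase $q$ of $f_{s+1}-f_s$ in the second, if both exist. If the condition fails at $t$, then one of these at most $L^{2\gamma}$ pairs has $|p'(t)-q'(t)|\le2b+4mL^\gamma\le3b$. The choice of $\rho_s$ gives $\|p-q\|_*\ge mL^{\frac34(1-2\gamma)}$, so $3b/\|p-q\|_*\le30L^{-1/5}$. By~\eqref{eq:sublevel}, the points of $[0,1]$ that are not good have total measure $O(L^{4\gamma-\beta/5})$.

\emph{One step.} Let $t$ be good, and let $\Sigma$ be the union of the bands of $f_{s+1}$. The cover gives $|\Sigma|\le3bL^\gamma$, so $|S||\Sigma|\le30mL^{-\gamma}$. Use the disjointness of the bands and then~\eqref{eq:uncertainty}:
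\begin{equation}\label{eq:localstep}
\|\chi_tf_s\|_\R\le\|\chi_tf_{s+1}\|_\R+\frac2L\le\exp\big(CmL^{-\gamma/2}\big)\Big(\|\chi_tf_{s+1}\|_{[0,1]\setminus E_{s+1}}+\frac3L\Big).
\end{equation}
Let $\omega(x)=\int_{t\text{ good}}\chi_t(x)^2\,dt\le1$ and $E_s=\{x\in[0,1]:\omega(x)<1-L^{-\gamma}\}$. The integral $\int_0^1(1-\omega)$ equals the measure of the points that are not good. Hence
\[
|E_s|\le CL^{5\gamma-\beta/5}=CL^{-7\beta/40}\le L^{-3\beta/20}=L_s^{-\beta/5}.
\]
Taking the $L^2$ norm of~\eqref{eq:localstep} over the good $t$ gives~\eqref{eq:onelevel}.
\end{proof}

\section{A Decomposition with Polynomial Bounds}\label{sec:contraction}

This section proves our main estimate on curves.

\begin{theorem}\label{thm:arc}
There is $R=k^{O(1)}$ such that every $k$-sum $f=\sum_jv_je^{ip_j}$ on an $r$-tame arc can be written as $\sum_je^{ip_j}h_j$, with holomorphic $h_j$ satisfying
\[
\sum_j\max_{\DD_{2/R}}|h_j|\le R\,\|f\|_2 .
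\]
\end{theorem}

We choose constants in the following order. First comes a small absolute constant $\delta$, specified in Section~\ref{sec:leader}. Next, $L_0$ is large in terms of $r$ and $\delta$. Then $0<c\le\gamma/16$ is so small that $L_0^c\le1.01$. Finally, $\Lambda=\max(100L_0,2^{1/c},2/\delta)$.

At time $t=0,1,\dots$ we work on the arc $z\mapsto\phi(\Lambda^{-t}z)$, which is again $r$-tame. Let $d_t(j,l)$ be $\|p_j-p_l\|_*$ on that arc. Then $d_{t+1}\le d_t/\Lambda$.

\subsection{Budgets}

Let $\mu_t(j,\rho)$ be the number of $l\in\{1,\dots,k\}$ with $d_t(j,l)\le\rho$. With $B$ from Lemma~\ref{lem:rough}, define
\[
M_t(j,m)=\sup_{L\ge1}\frac{\mu_t(j,Lm)}{L^c},\qquad\lambda_t=(B+1)\cdot1.01^{-t}.
\]
The \emph{budget} of $j$ at time $t$ is
\[
m_t(j)=\sup\{m>0:\ m\le\lambda_t\,\mu_t(j,m)\,M_t(j,m)\}.
\]
Both $\mu_t$ and $M_t$ are nondecreasing in $m$ and lie in $[1,k]$. So the budget is a fixed point:
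\begin{equation}\label{eq:fixed}
m=\lambda_t\,\mu_t(j,m)\,M_t(j,m)\in[\lambda_t,\lambda_tk^2]\qquad\text{for }m=m_t(j).
\end{equation}
We have $\mu_{t+1}(j,m)\ge\mu_t(j,\Lambda m)$, and likewise for $M$. In particular $m_{t+1}(j)\ge m_t(j)/2$.

Call $j$ \emph{falling} at time $t$ if $m_t(j)\ge1$ and $m_{t+1}(j)<m_t(j)$. We now fix $t$ and drop it from the notation, writing $m_j=m_t(j)$ and $w_j=\mu_t(j,m_j)$.

\begin{claim}\label{clm:falling}
Let $j$ be falling, and let $L\ge1$.
\begin{enumerate}
\item[(a)] $\mu(j,\Lambda m_j)\le1.01w_j$, $\ \mu(j,Lm_j)\le1.01L^cw_j$, and $\lambda w_j^2\le m_j\le1.01\lambda w_j^2$.
\item[(b)] If $d(j,l)\le Lm_j$, then $m_l/m_j\le1.1L^{2c}$ and $m_l/m_j\le1.1L^c\,w_l/w_j$.
\item[(c)] If $d(j,l)\le L_0m_j$, then $m_l\le2m_j$. If in addition $m_l\ge m_j/50$, then $d(j,l)\le3m_j$.
\item[(d)] If $l$ is falling, $d(j,l)\le L_0m_j$ and $m_l\ge m_j/50$, then $m_l\ge m_j/2$.
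\end{enumerate}
\end{claim}

\begin{proof}
Write $m=m_j$.

(a) Since $m>m_{t+1}(j)$, we have $\mu(j,\Lambda m)M(j,\Lambda m)<1.01\,\mu(j,m)M(j,m)$. So each of the two factors grows by at most $1.01$. Splitting the supremum at $L=\Lambda$ gives
\[
M(j,m)\le\max\{\mu(j,\Lambda m),\ \Lambda^{-c}M(j,\Lambda m)\}.
\]
The second entry is less than $M(j,m)$, because $\Lambda^c\ge2$. Hence $w_j\le M(j,m)\le1.01w_j$, and (a) follows from~\eqref{eq:fixed}.

(b) Let $x=m_l/m$. By (a) and the triangle inequality, $w_l\le M(l,m_l)\le1.01(L+x)^cw_j$. Together with~\eqref{eq:fixed} for $l$ and $\lambda\le m/w_j^2$, this gives
\[
x\le1.01(L+x)^c\,w_l/w_j\le1.03(L+x)^{2c}.
\]
As $c<10^{-3}$, this forces $x\le2L$, and both bounds follow.

(c) The first assertion is (b) with $L=L_0$. Suppose $d(j,l)>3m$. Then the ball of radius $m_l$ around $l$ lies within distance $\Lambda m$ of $j$ and misses the ball of radius $m$ around $j$. So $w_l\le0.01w_j$ by (a), and $m_l<m/50$ by (b).

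(d) The ball of radius $\Lambda m_l$ around $l$ contains the ball of radius $m$ around $j$. By (a) for $l$, we get $w_j\le1.01w_l$. Hence $m_l\ge\lambda w_l^2\ge m/1.01^3$.
\end{proof}

For a falling $j$, define its \emph{cluster} to be
\[
C_j=\{l:\ d(j,l)\le3m_j,\ m_l\ge m_j/10\}.
\]
Go through the falling indices in order of decreasing budget. Make each one a \emph{leader} unless it lies in the cluster of an earlier leader. Every falling index then lies in the cluster of a leader.

\begin{claim}\label{clm:leaders}
The clusters of the leaders are disjoint. For any $l$ and any $m,L\ge1$, there are $O(L^c)$ leaders $j$ with $m_j\in[m,2m]$ and $d(j,l)\le Lm$.
\end{claim}

\begin{proof}
Suppose $l\in C_j\cap C_{j'}$, where the leader $j$ precedes the leader $j'$. Then $d(j,j')\le6m_j$, and $m_j/10\le m_l\le2m_{j'}$ by Claim~\ref{clm:falling}(c). Parts (c) and (d) now give $j'\in C_j$, a contradiction.

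For leaders with budgets in $[m,2m]$, the balls of radius $m_j$ around $j$ are disjoint. Otherwise the later leader would lie in the cluster of the earlier one. By (a), their sizes $w_j$ agree up to a factor of $2$. If $j_0$ is one of the leaders being counted, all their balls lie within distance $4Lm_{j_0}$ of $j_0$. Part (a) for $j_0$ gives the bound.
\end{proof}

\subsection{Reducing the Amplitude of a Cluster}\label{sec:leader}

Normalize $\|f\|_2=1$ at time $0$. At time $t$ the rescaled signal has $L^2$ norm at most $\Lambda^{t/2}$. Suppose it is written as a sum of tubes $\sum_le^{ip_l}h_l$ with amplitudes $a_l$. Define the \emph{load} of $l$ to be $\omega_l=a_l/(e^{m_l}-1)$. For a leader $j$, put
\[
\theta_{jl}=\min\Big\{1,\Big(\frac{L_0m_j}{d(j,l)}\Big)^{\gamma/4}\Big\},
\qquad
\sigma_j=\Lambda^{t/2}+\sum_l\theta_{jl}\,\omega_l .
\]

\begin{claim}\label{clm:reduce}
For a leader $j$, the function $h=\sum_{l\in C_j}e^{i(p_l-p_j)}h_l$ satisfies $\max_{\DD_\delta}|h|\lesssim\sigma_je^{m_j/3}$.
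\end{claim}

\begin{proof}
Write $m=m_j$. Call $l$ \emph{large} if $m_l\ge\theta_{jl}m/10$. For any other $l$, convexity gives $a_l\le\theta_{jl}\omega_l(e^{m/10}-1)$. So the sum $f^*$ of the large tubes has $\|f^*\|_2\le\sigma_je^{m/10}$.

We check that Lemma~\ref{lem:isolation} applies to $e^{-ip_j}f^*/\sigma_j$. Let $L\ge L_0$, and consider the large $l$ with $d(j,l)\le Lm$. They have $\theta_{jl}\ge L^{-\gamma/4}$. By Claim~\ref{clm:falling}(b),
\[
m_l\le1.1L^{2c}m,\qquad w_l\ge L^{-\gamma/4-c}\,w_j/11 .
\]
Their total amplitude, divided by $\sigma_j$, is at most $L^{\gamma/4}\exp(1.1L^{2c}m)\le\exp(mL^\gamma)$.

Choose among them a maximal subset with pairwise distances greater than $2.2L^{2c}m$. The balls of radius $m_l$ around its members are disjoint and lie within distance $3Lm$ of $j$. By Claim~\ref{clm:falling}(a), the subset has at most $12L^{\gamma/4+2c}\le L^\gamma$ members. Since $2.2L^{2c}\le L^\gamma$, this gives the required cover. These inequalities use only $c\le\gamma/16$ and that $L_0$ is large in terms of $\gamma$.

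By Claim~\ref{clm:falling}(c), the large indices within distance $L_0m$ of $j$ are exactly those of $C_j$, and they lie within distance $3m\le L_0m/2$. The lemma therefore gives
\[
\|h\|_{[0,1]\setminus E}\le2\sigma_je^{m/6},\qquad|E|\le L_0^{-\beta/5}\le\delta/4 .
\]
Hence $|h|\lesssim\sigma_je^{m/6}$ on a subset of $[0,\delta]$ of measure $\delta/2$.

For $l\in C_j$ we have $a_l\le\omega_le^{2m}$, $\theta_{jl}=1$, and $|e^{i(p_l-p_j)}|\le e^{6m}$ on $\DD_2$. So $|h|\le\sigma_je^{8m}$ on $\DD_2$. The Taylor polynomial of $h$ of degree $N=\lceil8m/\log(1/\delta)\rceil$ is then within $\sigma_j$ of $h$ on $\DD_\delta$. By the Remez inequality~\cite{BE}, a polynomial of degree $N$ bounded by $1$ on half of $[0,\delta]$ is bounded by $C_1^N$ on $\DD_\delta$, where $C_1$ is absolute. We fix $\delta$ so small that $C_1^{8/\log(1/\delta)}\le e^{1/6}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arc}}

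We maintain a decomposition of $f$ into tubes and track its total load $\Phi_t=\sum_l\omega_l$. At time $0$ we use Lemma~\ref{lem:rough}. All budgets are at least $B+1$, so $\Phi_0\le k$.

To pass from $t$ to $t+1$, replace the tubes in the cluster of each leader $j$ by the single tube $e^{ip_j}h$ of Claim~\ref{clm:reduce}, and rescale. The disc $\DD_2$ at time $t+1$ is the disc $\DD_{2/\Lambda}\subset\DD_\delta$ at time $t$. Since $m_{t+1}(j)\ge m_j/2$ and $m_j\ge 1$, the new load of $j$ is $O(\sigma_je^{-m_j/6})$. The other members of its cluster have load $0$.

An index outside all clusters is not falling. Either its budget does not decrease, or its budget is below $1$ and at most halves. Its amplitude does not increase, so its load grows by a factor of at most $3$.

Group the leaders dyadically by budget and by distance from $l$. Claim~\ref{clm:leaders} gives, for every $l$,
\[
\sum_{j\text{ leader}}e^{-m_j/6}\theta_{jl}\lesssim\sum_{a\ge0}e^{-2^a/6}\sum_{s\ge0}2^{sc}\,2^{-s\gamma/4}\lesssim1 .
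\]
Therefore $\Phi_{t+1}\le C(\Phi_t+k\Lambda^{t/2})$.

Let $T$ be the first time with $\lambda_Tk^2\le1$. Then $T=O(\log k)$, so $\Phi_T=k^{O(1)}$. By~\eqref{eq:fixed}, all budgets at time $T$ are at most $1$, so the total amplitude is at most $2\Phi_T$. The theorem holds with $R=\max(\Lambda^T,2\Phi_T)$. \qed

\section{Results for Tame Domains}\label{sec:domains}

We first extend Theorem~\ref{thm:arc} to cubes. We then deduce Theorem~\ref{thm:main} and verify that the domains named in the introduction are tame.

\begin{lemma}\label{lem:envelope}
Every $k$-sum $f=\sum_jv_je^{ip_j}$ for an $r$-tame map on $[0,1]^d$ can be written as $\sum_je^{ip_j}h_j$ with
\[
\sum_j\max_{[0,1]^d}\big(|h_j|+|\nabla h_j|\big)\le k^{O(1)}\|f\|_2 .
\]
\end{lemma}

\begin{proof}
Every point $x_0$ of a unit segment is an endpoint of a subsegment of length $1/2$. Apply Theorem~\ref{thm:arc} to that subsegment, use Cauchy's estimate, and enlarge $R$. We find that on any axis-parallel unit segment in the cube, within distance $1/R$ of any point $x_0$, a $k$-sum has a decomposition with
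\begin{equation}\label{eq:line}
\sum_j\max|h_j|\le RS,\qquad\sum_j\max|h_j'|\le R^2S,
\end{equation}
where $S$ is its $L^2$ norm on the segment. Using this in one variable at a time, every $k$-sum satisfies
\begin{equation}\label{eq:cube}
\max_{[0,1]^d}|f|\le R^d\|f\|_2 .
\end{equation}

Let $q$ be a phase with $\max|\partial_aq|\ge G\ge1$ for some coordinate $a$. On each unit segment $\ell$ in direction $a$, the function $\partial_aq$ has $O(1)$ intervals of monotonicity. Integrate by parts where $|\partial_aq|\ge\sqrt G$, and use~\eqref{eq:sublevel2} elsewhere. For a uniformly random such segment this gives
\begin{equation}\label{eq:vdc}
\E_\ell\ \sup_{\text{intervals }I\subset\ell}\Big|\int_Ie^{iq}\Big|\lesssim G^{-\beta/2}.
\end{equation}

For each coordinate $a$, join $j$ and $l$ if $\max|\partial_a(p_j-p_l)|\le G$, and take connected components. Let the blocks $A$ form the common refinement of these $d$ partitions, and let $f_A$ be the corresponding subsums. For two distinct blocks $A,A'$, there is one coordinate $a$ in which all their phase differences satisfy~\eqref{eq:vdc}.

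Cut each segment in direction $a$ into $N\ge R^2$ equal intervals. On each interval, replace the envelopes of $f_A$ and $f_{A'}$ in~\eqref{eq:line} by constants. By~\eqref{eq:cube} and~\eqref{eq:vdc},
\[
|\ip{f_A}{f_{A'}}|\lesssim R^{2d}\big(R^2/N+Nk^2R^2G^{-\beta/2}\big)\|f_A\|_2\|f_{A'}\|_2 .
\]
Choose $N=k^{O(1)}$ and then $G=k^{O(1)}$ so that $|\ip{f_A}{f_{A'}}|\le\|f_A\|_2\|f_{A'}\|_2/(2k)$. Then $\sum_A\|f_A\|_2^2\le2\|f\|_2^2$.

Pick one index $j$ in each block $A$ and put $h_j=e^{-ip_j}f_A$, with all other envelopes zero. This $h_j$ is a $k$-sum whose phases have partial derivatives at most $kG$. By~\eqref{eq:cube} and~\eqref{eq:line}, both $h_j$ and $\nabla h_j$ are bounded by $k^{O(1)}\|f_A\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi$ be a chart, with Jacobian $J=\det(\nabla\phi^\top\nabla\phi)^{1/2}$. The fibers of an analytic map on a compact cube have a bounded number of connected components~\cite{BM}, and points with $J\neq0$ are isolated in their fibers. So for any subcube $Q$ and any $u\ge0$, the area formula gives
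\begin{equation}\label{eq:area}
\int_{\phi(Q)}u\,dD\lesssim\int_Q(u\circ\phi)\,J\lesssim\int_{\phi(Q)}u\,dD .
\end{equation}
The function $J^2$ is a nonzero differential polynomial of weight $2d$. By~\eqref{eq:sublevel2}, there is $s=k^{-O(1)}$ such that $\{J\le s\}$ has measure at most $1/(2R^{2d})$. By~\eqref{eq:cube}, this set carries at most half of $\|f\circ\phi\|_2^2$. Hence
\begin{equation}\label{eq:chartnorm}
\|f\circ\phi\|_2^2\le\frac2s\int|f\circ\phi|^2J\le k^{O(1)}\|f\|_D^2 .
\end{equation}
Combining~\eqref{eq:cube} and~\eqref{eq:chartnorm} on each chart proves the theorem.
\end{proof}

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item Every compact semialgebraic set of pure dimension $d\ge1$ is a tame domain.
\item A map $\phi:[0,1]^d\to\R^n$ is tame if its coordinates are finite sums of terms $P(x)e^{\ip{\lambda}{x}}$, with $P$ a polynomial and $\lambda\in\C^d$.
\end{enumerate}
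\end{lemma}

\begin{proof}
For the first part, $X$ is a finite union of sets $\{Q_1\ge0,\dots,Q_s\ge0\}$ with polynomials $Q_a$~\cite[Theorem 2.7.2]{BCR}. Each is a finite-to-one projection of the compact real algebraic set $\{Q_a=t_a^2\text{ for all }a\}$. Apply resolution of singularities~\cite{Hironaka} to these sets and to their successive singular loci. This writes $X$ as a finite union of images, under regular maps, of compact nonsingular real algebraic sets of dimension at most $d$.

Cover those sets by finitely many small coordinate cubes, and discard the cubes whose images have dimension less than $d$. The union of the remaining images is closed and, by pure dimension, dense in $X$. So it equals $X$. The resulting maps $\phi$ are holomorphic on the required region if the cubes are small enough.

Each coordinate $\phi_a$ satisfies an irreducible polynomial equation $P_a(x,\phi_a(x))=0$. Let $S(x)=\prod_a\partial_yP_a(x,\phi_a(x))$, which is not identically zero. By implicit differentiation, a differential polynomial of weight $w$ has the form $N(x,\phi(x))/S(x)^{2w}$, where $N$ is a polynomial of degree $O(w)$. The same holds after subtracting any constant. On a generic line, $S\not\equiv0$ and the graph of $\phi$ lies on an irreducible algebraic curve of degree $O(1)$. B\'ezout's theorem bounds the valence by $O(w)$. Hurwitz's theorem extends the bound to all lines.

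For the second part, restrict a differential polynomial of weight $w$, minus any constant, to a line. The result is $\sum_lP_l(z)e^{\lambda_lz}$ with $\sum_l(1+\deg P_l)\le(2w)^{O(1)}$ and $|\lambda_l|=O(w)$. By Tijdeman's theorem~\cite{Tijdeman}, such a function is identically zero or has at most $3\sum_l(1+\deg P_l)+4\rho\max_l|\lambda_l|$ zeros in a disc of radius $\rho$.
\end{proof}

\section{Application to Learning}\label{sec:learning}

Divide the parameter cube of each chart into subcubes of side $1/N$, and call their images \emph{cells}. By Lemma~\ref{lem:envelope} and~\eqref{eq:chartnorm}, a sufficiently large $N=(k/\eps)^{O(1)}$ has the following property. For every $f\in\FF_k$ with $\|f\|_D\le1$ and every cell, there are coefficients $c_j$ such that
\begin{equation}\label{eq:cell}
\Big|f(x)-\sum_jc_je^{i\ip{\xi_j}{x}}\Big|\le\eps\ \text{ on the cell},\qquad\sum_j|c_j|\le k^{O(1)}.
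\end{equation}
When we define a function cell by cell, each point uses the first cell that contains it.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Use~\eqref{eq:cell} for $2k$ frequencies with $\eps=0.005$, and round the $c_j$ and $\xi_j$ to a grid of spacing $k^{-O(1)}$. Every $f\in\FF_{2k,F}$ with $\|f\|_D=1$ is then uniformly within $0.01$ of a member of a fixed set of $\exp(k^{O(1)}\log F)$ functions, each bounded by $k^{O(1)}$. By Hoeffding's inequality and a union bound, with probability $0.99$ the sample estimates all their squared norms to within $0.01$. This proves the first assertion. For the second, apply it to $\wt f-f$.
\end{proof}

In the rest of this section we prove Theorem~\ref{thm:algorithm}. Because the coefficients in~\eqref{eq:cell} are bounded, it suffices to locate the phases that correlate with $y$.

\subsection{Finding Correlated Phases}

Fix a chart, or a rescaled restriction of one to a subcube. For a cube $Q$, let $\|p\|_Q$ be the side length of $Q$ times the maximum of $|\nabla p|$ over a fine grid in $Q$ of constant size. Lemma~\ref{lem:valence} and Cauchy's estimate show that this maximum is comparable to the maximum over all of $Q$. Thus $\|\cdot\|_Q$ is an explicit seminorm on the frequency space $\R^n$, in which we can compute nets. It has three properties:
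\begin{enumerate}
\item[(i)] the phase $p$ varies by $O(\|p\|_Q)$ on $Q$;
\item[(ii)] $\|p\|_{Q'}\le C_2\|p\|_Q$ for the dyadic parent $Q'$ of $Q$, by~\eqref{eq:sublevel2};
\item[(iii)] $|\E_Q[e^{ip}]|\lesssim\|p\|_Q^{-\beta/2}$, by~\eqref{eq:vdc}.
\end{enumerate}
When no cube is named, distances between phases refer to $Q=[0,1]^d$.

\begin{lemma}\label{lem:list}
Let $\|y\|_2\le1$ and $\eta\in(0,1/2)$. In time $\eta^{-O(1)}\log^2F$ we can output a list of $\eta^{-O(1)}$ phases with the following property. Any fixed phase $p$ with frequency at most $F$ and $|\ip{y}{e^{ip}}|\ge\eta$ is within distance $1$ of the list with probability at least $\eta^2/16$.
\end{lemma}

\begin{proof}
Let $\theta=\eta^2/C$ for a large constant $C$. Let $[0,1]^d=Q_0\supset\dots\supset Q_T$ be the dyadic cubes containing a uniformly random point. Take $T=O(\log(F/\eta))$ so large that $\|p\|_{Q_T}\le\theta$ for all frequencies up to $F$. Start with the list $\{0\}$. For $t=T-1,\dots,0$, do the following.
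\begin{enumerate}
\item In $\|\cdot\|_{Q_t}$, form a $(\theta/4)$-separated $\theta$-net of the $C_2\theta$-neighborhood of the list.
\item For each $q$ in the net, estimate $|\E_{Q_t}[ye^{-iq}]|$ to within $\eta/8$ by a median of means, assuming that $\E_{Q_t}|y|^2\le8/\eta^2$.
\item Replace the list by the $q$ whose estimates are at least $\eta/4$. Abort if there are more than $\eta^{-C'}$ of them, for a large constant $C'$.
\end{enumerate}

The averages $Z_t=\E_{Q_t}[ye^{-ip}]$ form a martingale with $\E|Z_T|^2\le1$. After a rotation, $Z_0\ge\eta$ is real. Let $\pi$ be the probability that $\re Z_t\ge\eta/2$ for all $t$. Stopping at the first violation gives $\eta\le\eta/2+\sqrt\pi$, so $\pi\ge\eta^2/4$. By Doob's inequality, $\max_t\E_{Q_t}|y|^2>8/\eta^2$ has probability at most $\eta^2/8$. So with probability at least $\eta^2/8$, the correlation is at least $\eta/2$ and the energy is at most $8/\eta^2$ on every $Q_t$. We use enough samples that, given this event, all estimates are accurate with probability at least $1/2$. Assume both events.

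By (i), any $q$ with $\|q-p\|_{Q_t}\le\theta$ has correlation at least $3\eta/8$, and is kept. By (ii) and induction, the list always contains such a $q$.

It remains to bound the list. Suppose $s$ kept phases are $L$-separated. Each has correlation at least $\eta/8$, so Cauchy--Schwarz and (iii) give
\[
(s\eta/8)^2\le(8/\eta^2)\big(s+Cs^2L^{-\beta/2}\big).
\]
For a suitable $L=\eta^{-O(1)}$ this forces $s=O(\eta^{-4})$. A ball of radius $L$ contains $O(L/\theta)^n$ points of the net. So the procedure does not abort.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

\begin{lemma}\label{lem:regress}
Let $A\ge1$ and $\|y\|_2\le A$. Let $v=\sum_{j\le k}c_je^{ip_j}$ be unknown, with frequencies at most $F$ and $\sum_j|c_j|\le A$. For $\eps,\delta\in(0,1)$, in time $(kA/(\eps\delta))^{O(1)}\log^2F$ we can output a Fourier sum $u$ such that $\|y-u\|_2^2\le\|y-v\|_2^2+\eps$ with probability $1-\delta$.
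\end{lemma}

\begin{proof}
Call $p_j$ \emph{heavy} if $|\ip{y}{e^{ip_j}}|\ge\eps/(16A)$. Repeating Lemma~\ref{lem:list} for $y/A$ gives, with probability $1-\delta/2$, a list within distance $1$ of every heavy $p_j$.

Join two phases of $v$ if their distance is at most $L$. Write $v=v_1+v_2$, where $v_1$ consists of the connected components that contain a heavy phase. Then $|\ip{y}{v_2}|\le\eps/16$. By (iii), we also have $|\ip{v_1}{v_2}|\le\eps/16$ for a suitable $L=(2A/\eps)^{O(1)}$. Hence
\[
\|y-v\|_2^2=\|y-v_1\|_2^2-2\re\ip{y-v_1}{v_2}+\|v_2\|_2^2\ge\|y-v_1\|_2^2-\eps/4 .
\]

Every phase of $v_1$ is within distance $kL+1$ of the list. Take an $\eps/(CA^2)$-net of that neighborhood. By (i), some $u=\sum_qc_qe^{iq}$ on the net, with $\sum_q|c_q|\le A$, has $\|y-u\|_2^2\le\|y-v\|_2^2+\eps/2$.

Estimate the correlations $\ip{y}{e^{iq}}$ and the Gram matrix of the net by sampling, to accuracy $\eps/(CA^2)$ with probability $1-\delta/2$. The empirical Gram matrix is positive semidefinite. Minimizing the estimate of $\|u\|_2^2-2\re\ip{y}{u}$ subject to $\sum_q|c_q|\le A$ is therefore a convex program of polynomial size. Solving it to accuracy $\eps/4$ proves the lemma.
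\end{proof}

We now finish the proof of Theorem~\ref{thm:algorithm}. Let $s=\eps^2/k^C$, with $C$ from Theorem~\ref{thm:main}. The Jacobians are Lipschitz. So we may take $N=(k/\eps)^{O(1)}$ so large that on each subcube $Q$, either $J\le2s$, or $J\ge s/2$ and $J$ varies by a factor of at most $2$.

On subcubes of the first kind we output $0$. By Theorem~\ref{thm:main} and~\eqref{eq:area}, their total contribution to the squared error is $O(\eps^2)$.

On a subcube of the second kind, \eqref{eq:area} gives $\E_Q|y\circ\phi|^2\le(k/\eps)^{O(1)}$. Apply Lemma~\ref{lem:regress} to the rescaled subcube, with the sum in~\eqref{eq:cell} as $v$, accuracy $\eps^2$, and $\delta$ equal to $0.01$ divided by the number of cells. Its output $u_Q$, regarded as a Fourier sum on $\R^n$, satisfies
\[
\int_Q|(u_Q-f)\circ\phi|^2J\lesssim\int_Q\big(|g\circ\phi|^2+\eps^2\big)J .
\]
Summing over subcubes and using~\eqref{eq:area} gives $\|\wt f-f\|_D^2\lesssim\|g\|_D^2+\eps^2$. Rescaling $\eps$ completes the proof. \qed

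\section{Lower Bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower}, and then describe an obstacle to finding the best exponent.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part, take the arc $(x,x^2/r^2,\dots,x^r/r^2)$ for $x\in[-1,1]$. Its speed is between $1$ and $2$, and its phases are all real polynomials of degree at most $r$, up to constants. Let $t=\lfloor\log_2k\rfloor$ and $\rho=r^{-1/4}$, and define
\[
\psi(x)=\frac\pi2\Big(1-\frac{x^2}4\Big)^{\lfloor r/2\rfloor},
\qquad
s(x)=\prod_{a=0}^{t-1}\sin\psi(x/\rho^a).
\]
Each translate $s(x-x_0)$ with $|x_0|\le1$ is a sum of $2^t\le k$ terms, with $\log F=r^{O(1)}$. We have $|s|\le1=s(0)$, and $s\ge1/2$ for $|x|\le\rho^t/r$. For $2\rho^{a+1}\le|x|\le2\rho^a$, the factor with index $a$ is at most $2e^{-\sqrt r/3}$. Hence $|s|\le2e^{-\sqrt r/3}$ for $2\rho^t\le|x|\le2$. Since $t\le r^{1/3}$, this gives $K=\Omega(\rho^{-t})=r^{\Omega(\log k)}$.

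Now let $f=\pm s(x-x_0)$, with a random sign and with $x_0$ uniform in $[-1,1]$. Let $y$ equal $f$ where $|x-x_0|\le2\rho^t$, and $0$ elsewhere. Then $\|y-f\|_D\le e^{-\sqrt r/4}\|f\|_D$ for large $r$. An algorithm making at most $\rho^{-t}/100$ queries misses the support of $y$ with probability at least $0.98$. Its output is then independent of the sign. So its error is at least $\|f\|_D$ with probability at least $0.49$.

For the second part, let $\varphi(x)=\sum_ax^{N_a}/N_a!$ for an increasing sequence of positive integers $N_a$. The graph of $\varphi$ has speed between $1$ and $3$. As frequencies tend to $0$, finite differences show that $\varphi-P$ is a uniform limit of signals in $\FF_{N_a+2}$, for any polynomial $P$ of degree $N_a$. Take $P$ to be the Taylor polynomial of $\varphi$. Then $N_{a+1}!\,(\varphi-P)$ lies between $x^{N_{a+1}}$ and $2x^{N_{a+1}}$ on $[0,1]$. So $K=\Omega(N_{a+1})$ at $k=N_a+2$, with an absolute constant. Choose each $N_{a+1}$ to be much larger than $\Psi(N_a+2)$.
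\end{proof}

\begin{remark}\label{rem:diophantine}
It is conjectured that $\min_{1\le j\le q}\dist(\alpha j^2,\mathbb Z)\le q^{-1+o(1)}$ uniformly in $\alpha$. The best exponent we know of is Zaharescu's $4/7$~\cite{Zaharescu}. A bound $\kappa\le k^{1+o(1)}$ on the parabola $\{(x,x^2):|x|\le1\}$ would prove the conjecture.

To see this, let $\alpha\in[0,1]$ and $1\le N\le q$, and suppose $\dist(\alpha j^2,\mathbb Z)\ge1/N$ for $1\le j\le2q$. Chebyshev polynomials give a $1$-periodic trigonometric polynomial $T_M$ with $O(M\log q)$ terms such that $|T_M|\le1=T_M(0)$, and $|T_M|\le q^{-3}$ at distance at least $1/M$ from $\mathbb Z$. For $M=10qN$, the signal $T_M(qx)\,T_{2N}(\alpha q^2x^2)$ is at most $q^{-3}$ in modulus for $1/(qM)\le|x|\le2$. Its translates give $\kappa=\Omega(q^2N)$ with $k=O(qN^2\log^2q)$. The proposed bound would force $N\ge q^{1-o(1)}$.
\end{remark}

\begin{thebibliography}{SSWZ23}

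\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BE95]{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[BLMT95]{BLMT} L.~Bos, N.~Levenberg, P.~Milman, and B.~A.~Taylor. Tangential Markov inequalities characterize algebraic submanifolds of $\R^N$. \emph{Indiana Univ. Math. J.}, 44, 1995.

\bibitem[BM88]{BM} E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67, 1988.

\bibitem[CCSW26]{CCSW} D.~Cai, X.~Chen, X.~Shao, and Y.~Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.

\bibitem[CKPS16]{CKPS} X.~Chen, D.~M.~Kane, E.~Price, and Z.~Song. Fourier-sparse interpolation without a frequency gap. In \emph{FOCS}, 2016.

\bibitem[CP19]{CP} X.~Chen and E.~Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019. arXiv:1711.10051.

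\bibitem[Erd16]{Erdelyi} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

\bibitem[Hir64]{Hironaka} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.}, 79, 1964.

\bibitem[KM93]{KM} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 22, 1993.

\bibitem[Naz93]{Nazarov} F.~L.~Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz}, 5(4), 1993.

\bibitem[Ost24]{Ostrovskii} D.~M.~Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

\bibitem[PP86]{PP} W.~Paw{\l}ucki and W.~Ple\'sniak. Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. \emph{Math. Ann.}, 275, 1986.

\bibitem[RY97]{RY} N.~Roytwarf and Y.~Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier}, 47, 1997.

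\bibitem[SSWZ23]{SSWZ} Z.~Song, B.~Sun, O.~Weinstein, and R.~Zhang. Quartic samples suffice for Fourier interpolation. In \emph{FOCS}, 2023.

\bibitem[Tij71]{Tijdeman} R.~Tijdeman. On the number of zeros of general exponential polynomials. \emph{Indag. Math.}, 33, 1971.

\bibitem[Uzk46]{Uzkov} A.~I.~Uzkov. An approach to the problem of optimum directive antennae design. \emph{Dokl. Akad. Nauk SSSR}, 53, 1946.

\bibitem[VP75]{VP} M.~Voorhoeve and A.~J.~van der Poorten. Wronskian determinants and the zeros of certain functions. \emph{Indag. Math.}, 37, 1975.

\bibitem[Zah95]{Zaharescu} A.~Zaharescu. Small values of $n^2\alpha$ (mod 1). \emph{Invent. Math.}, 121, 1995.

\bibitem[Zha26]{Zhang} R.~Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.

\end{thebibliography}

\end{document}
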